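\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\f}{\mathbf f}
\newcommand{\m}{\mathbf m}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\D}{\mathrm d}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title{Dimension governs how many features knowledge requires}
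\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many features an agent with a Gibbs posterior needs for full knowledge acquisition (KA). D\'iaz-Pach\'on, Gallegos, H\"ossjer and Rao found this number for binary features on a finite set of worlds, and showed that $2r$ features suffice on the $r$-dimensional cube. We treat every compact metric space of worlds, and we allow the truth to consist of up to $k$ worlds with unknown weights. We prove that $2k(r+1)$ continuous features suffice on every space of dimension $r$. For all $k$ and $r$, some such space needs exactly this many, and none can do with fewer than $kr$. A refinement of the construction gives every compact smooth $r$-manifold a $k$-neighborly embedding in dimension $k(3r+2)$. This replaces the bound $2k(k-1)r$ of Kalai and Wigderson by one that is linear in $k$, and it solves a 1982 problem of Perles up to a constant factor.
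\end{abstract}

\section{Introduction}

\subsection{Knowledge acquisition from features}

Many learning algorithms see their data only through a finite list of features, and more data cannot compensate for a list that is too short. The framework of H\"ossjer, D\'iaz-Pach\'on and Rao \cite{HDR} makes it possible to quantify this limitation. An agent holds a posterior distribution on a set $\X$ of possible worlds, and he attains full knowledge acquisition (KA) when this posterior is the point mass at the true world.

D\'iaz-Pach\'on, Gallegos, H\"ossjer and Rao \cite{DGHR} took the posterior to be the Gibbs distribution that matches $n$ estimated features, and asked how large $n$ must be. Their theorem on the fundamental limits of knowledge \cite[Theorem 4.1]{DGHR} gives the threshold $\lceil\log_2 d\rceil$ for $d$ worlds and binary features. On $[0,1]^r$ they showed that the $r$ coordinates are not enough, whereas the coordinates together with their squares are \cite[Theorems 4.2--4.3]{DGHR}.

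We ask the same question for arbitrary continuous features on an arbitrary compact metric space. The truth may be any distribution on at most $k$ worlds, so that \cite{DGHR} corresponds to $k=1$. Informally, the answer is as follows.

\begin{claim}\label{claim}
On a space of positive dimension, the number of features needed for full KA is of the order of the number of true worlds times the dimension.
\end{claim}

Let $n_k(\X)$ be the least number of continuous features that give full KA of all such truths under every fully supported prior. We establish Claim \ref{claim} through four results.
\begin{description}[nosep]
\item[(i)] We characterize the features that give full KA (Proposition \ref{P:crit}). Theorem 4.1 of \cite{DGHR} is the special case of binary features and $k=1$.
\item[(ii)] Our main result (Theorem \ref{T:main}) is that, for all $k\ge1$ and $r\ge0$,
\begin{equation}\label{main}
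\max_{\dim\X= r} n_k(\X)=2k(r+1).
\end{equation}
\item[(iii)] Every space of dimension $r$ has $n_k(\X)\ge kr$. For the cube, $n_k([0,1]^r)\sim 2kr$ when $k,r\to\infty$ with $r$ a power of two (Corollary \ref{C:cube}).
\item[(iv)] On a manifold, $kr$ additional features make every set of at most $k$ worlds the exact set of maxima of a linear combination of the features (Theorem \ref{T:smooth}).
\end{description}

\subsection{Moment problems and neighborly embeddings}

Full KA turns out to mean that a distribution with $k$ atoms is determined by its expected features among \emph{all} distributions. On an interval, it is classical that the first $2k$ moments have this property; the same fact underlies the neighborliness of cyclic polytopes \cite{Gale}. In dimension $r$ one can use tensor products of one-dimensional systems \cite{KR}, at a cost that is exponential in $r$. Amir et al.\ \cite{Amir} showed that $2k(r+1)+1$ generic features distinguish signed measures with $k$ atoms in $\R^r$ \emph{from each other}. That does not give full KA, because the limit of the posteriors need not have few atoms.

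The closest earlier work concerns neighborly manifolds. An embedded manifold is \emph{$k$-neighborly} if any $k$ of its points are exactly the points of contact of some supporting hyperplane. In 1982 Perles asked for the least dimension $d(k,r)$ of a Euclidean space that contains a $k$-neighborly $r$-manifold. Kalai and Wigderson \cite{KW} proved that $d(k,r)\le 2k(k-1)r$, which to our knowledge has remained the best general bound. A dimension count gives $d(k,r)\ge k(r+1)$. For embeddings that stay neighborly under perturbation, Vassiliev \cite{Vas} obtained a lower bound of about $2kr$ when $r$ is a power of two. Leroux and Rademacher \cite{LR} studied a relaxation in which only generic finite sets of points are considered. Result (iv) closes the gap between linear and quadratic growth in $k$.

\subsection{The novelties of this article}

For $k=1$, equation \eqref{main} reduces to the classical embedding theorems of Menger--N\"obeling and van Kampen--Flores, and for $r=0$ it reduces to the moment curve. Its new content is the range $k\ge2$, $r\ge1$.

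Like Kalai and Wigderson, we combine moment curves along several scalar functions $g_i$. We do not ask these functions to isolate the true worlds. They only reduce the candidates to a set of at most $k(r+1)$ worlds, on which linear algebra identifies the truth. What can go wrong is that a signed measure on the candidates has zero marginals along every $g_i$. This obstruction is familiar from the theory of Kolmogorov superpositions, where $2r+1$ functions are used \cite{Ost,Ste}. Our main observation is that $r+1$ functions suffice once each marginal carries its own generic weight, and this produces the exact constant in \eqref{main}. Superpositions with weights were studied, for other purposes, by Vitushkin and Khenkin \cite{VK}.

The remaining tools are standard. Genericity is proved by a dimension count, in the spirit of \cite{Amir}. The passage to general spaces follows the Baire category proof of the Menger--N\"obeling theorem \cite{HW}. The matching lower bound adapts the Borsuk--Ulam proof of the van Kampen--Flores theorem \cite{Mat}.

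\subsection{Organization of article}

Section \ref{S:KA} defines full KA of several worlds and characterizes it. Section \ref{S:limits} contains the main theorem and the examples that motivate it. Section \ref{S:smooth} treats smooth features and the problem of Perles, and Section \ref{S:disc} discusses what remains open. The proofs are collected in the Supplement that follows.

\section{Gibbs posteriors and full knowledge}\label{S:KA}

\subsection{The posterior distribution}

Throughout, $\X$ is a nonempty compact metric space and $\dim\X$ is its covering dimension. Thus $\dim\X\le r$ means that every finite open cover has a finite open refinement in which no point belongs to more than $r+1$ sets. Let $\cQ$ be the set of Borel probability measures on $\X$, with the weak topology, and let $\cQ_k$ consist of those supported on at most $k$ points. A \emph{prior} is a measure $\bP_0\in\cQ$ with full support.

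Features are continuous maps $\f=(f_1,\dots,f_n):\X\to\R^n$. The expected features $\bmu(\nu)=\int\f\,\D\nu$, $\nu\in\cQ$, fill out the convex hull $K$ of $\f(\X)$. We write $\ri K$ and $\partial K$ for its relative interior and relative boundary. The Gibbs distributions are
\[
\bQ_{\bla}(\D x)=\frac{e^{\bla\cdot\f(x)}}{Z_{\bla}}\,\bP_0(\D x),\qquad \bla\in\R^n .
\]
The next lemma is standard (cf.\ \cite{Csi}). In it, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence.

\begin{lemma}\label{L:gibbs}
If $\nu\in\cQ$ has full support, then $\bmu(\nu)\in\ri K$. For each $\m\in\ri K$ there is a unique Gibbs distribution $\bP_{\m}$ with $\bmu(\bP_{\m})=\m$, and
\begin{equation}\label{pyth}
D(\nu\|\bP_0)=D(\nu\|\bP_{\m})+D(\bP_{\m}\|\bP_0)\qquad\text{whenever }\bmu(\nu)=\m .
\end{equation}
\end{lemma}

Hence $\bP_{\m}$ is the maximum entropy posterior of an agent whose estimated features are $\m$.

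\subsection{Knowledge of several worlds}

Let the truth be a distribution $\pi\in\cQ_k$. It may describe the locations of $k$ subjects, or a population with $k$ latent types. It may also be the empirical distribution of a sample of size $k$, as in the secondary learning of \cite[Section 5.1]{DGHR}. From $N$ data items, the agent computes a consistent estimate $\m_N$ of $\bmu(\pi)$. We may assume that $\m_N\in\ri K$, since projecting an estimate onto $K$ and then moving it a fraction $1/N$ of the way to $\bmu(\bP_0)$ preserves consistency.

\begin{definition}\label{D:KA}
The features $\f$ give \textbf{full KA of order $k$} under $\bP_0$ if $\bP_{\m_N}\to\pi$ for every $\pi\in\cQ_k$ and every sequence $\m_N\in\ri K$ with $\m_N\to\bmu(\pi)$. We let $n_k(\X)$ be the least $n$ for which some $\f:\X\to\R^n$ does so under every prior.
\end{definition}

\begin{remark}
For $k=1$ this is the asymptotic full KA of \cite[Proposition 3.1 and Section 6.2.2]{DGHR}, required for every true world $x_0$. It implies asymptotic full learning of every proposition whose truth set does not have $x_0$ on its boundary. Theorems 4.1--4.3 of \cite{DGHR} only ask that \emph{some} choice of $\bla$ brings the posterior close to the truth. Our upper bounds imply that weaker property. Our lower bounds concern Definition \ref{D:KA}, in which the data choose $\bla$.
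\end{remark}

Call $\f$ \emph{$k$-determining} if $\pi\in\cQ_k$, $\nu\in\cQ$ and $\bmu(\nu)=\bmu(\pi)$ together imply $\nu=\pi$.

\begin{proposition}\label{P:crit}\
\begin{enumerate}[label=\roman*.,nosep]
\item If $\f$ gives full KA of order $k$ under some prior, then $\bmu$ is injective on $\cQ_k$. If moreover $|\X|>k$, then $\bmu(\cQ_k)\subset\partial K$.
\item The features $\f$ give full KA of order $k$ under every prior if and only if they are $k$-determining. When $\X$ is finite, ``every prior'' may be replaced by ``some prior''.
\item The features $\f$ are $1$-determining if and only if $\f$ is injective and every $\f(x)$ is an extreme point of $K$.
\end{enumerate}
\end{proposition}

\section{Fundamental limits of KA}\label{S:limits}

\subsection{One true world}

\begin{example}[Binary features]\label{E:binary}
Let $|\X|=d$ and let $\f$ take values in $\{0,1\}^n$. Every $\f(x)$ is a vertex of the unit cube, hence an extreme point of $K$. By Proposition \ref{P:crit}, full KA of order one holds exactly when $\f$ is injective. Such an $\f$ exists exactly when $n\ge\lceil\log_2d\rceil$, which is the threshold of \cite[Theorem 4.1]{DGHR}. \qed
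\end{example}

\begin{example}[Spheres and cubes]
Let $|\X|\ge2$. An embedding of $\X$ in the unit sphere $S^{n-1}\subset\R^n$ is $1$-determining. Conversely, features that give full KA under some prior embed $\X$ in $\partial K$, which is a topological sphere of dimension at most $n-1$. Therefore
\[
n_1(\X)=\min\{n:\ \X\text{ embeds in }S^{n-1}\}.
\]
In particular $n_1([0,1]^r)=r+1$, and the features $x_1,\dots,x_r,|x|^2$ attain this number. Theorem 4.3 of \cite{DGHR} uses $2r$. \qed
\end{example}

\subsection{Several true worlds}

\begin{example}[Coordinatewise features and weights]\label{E:square}
On $[0,1]^2$, the distributions $(\delta_{(0,0)}+\delta_{(1,1)})/2$ and $(\delta_{(0,1)}+\delta_{(1,0)})/2$ have the same marginals. So no number of features of the form $\phi(x_1)$ or $\phi(x_2)$ gives full KA of order two. Now use features $\phi(x_1)$ and $(1+x_1x_2)\phi(x_2)$ instead. A signed measure on the four corners is invisible to all of them only if its masses satisfy
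\[
c_{00}+c_{01}=c_{10}+c_{11}=c_{00}+c_{10}=c_{01}+2c_{11}=0,
\]
which forces it to vanish. The weight $1+x_1x_2$ has removed this ambiguity. \qed
\end{example}

Our main theorem rests on the fact that $r+1$ weighted marginals can remove all such ambiguities at once.

\begin{theorem}[Fundamental limits of knowledge of order $k$]\label{T:main}
Let $k\ge1$ and $r\ge0$ be integers.
\begin{enumerate}[label=\roman*.,nosep]
\item On every compact metric space of dimension at most $r$ there are $2k(r+1)$ continuous features that give full KA of order $k$ under every prior.
\item Let $\X$ be the $r$-dimensional polyhedron of probability vectors in $\R^{3k(r+1)}$ with at most $r+1$ nonzero entries. If $n$ continuous features give full KA of order $k$ under some prior, then $n\ge 2k(r+1)$.
\item Let $\X$ be any compact metric space of dimension $r\ge1$. If $n$ continuous features give full KA of order $k$ under some prior, then $n\ge kr$. If $\X$ contains a copy of $[0,1]^r$, then $n\ge k(r+1)$.
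\end{enumerate}
\end{theorem}

No separation between the true worlds and no lower bound on their weights is assumed. The features in part i are built from continuous functions $g_0,\dots,g_r$ and positive continuous weights $w_0,\dots,w_r$. They are
\begin{equation}\label{features}
\frac{w_i\,g_i^{\,j}}{w_0}\quad\bigl(0\le i\le r,\ \ 0\le j\le 2k-1,\ \ (i,j)\ne(0,0)\bigr)
\qquad\text{and}\qquad
\sum_{i=0}^r\frac{w_i\,g_i^{\,2k}}{w_0}.
\end{equation}
When $\X$ is a polyhedron or a compact subset of a smooth $r$-manifold in Euclidean space, the proof shows that almost all polynomials $g_i,w_i$ of degree at most $k(r+1)$, with $w_i>0$ on $\X$, will do. The features can then be drawn at random.

For the cube, part i can be paired with a lower bound that follows from a theorem of Chisholm \cite{Chi}. It is the counterpart, for continuous features, of Vassiliev's bound \cite{Vas}. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

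\begin{corollary}\label{C:cube}
If $r$ is a power of two, then
\[
2kr-(r-1)\alpha(k)\le n_k([0,1]^r)\le 2kr+2k .
\]
In particular, $n_k([0,1]^r)/(2kr)\to1$ when $k\to\infty$ and $r\to\infty$ through powers of two.
\end{corollary}

\section{Smooth features and neighborly manifolds}\label{S:smooth}

The features \eqref{features} identify the truth in two stages. A supporting hyperplane first singles out a finite set of candidates, and the false candidates are then eliminated. With $kr$ more features, one hyperplane is enough.

\begin{theorem}\label{T:smooth}
Let $k,r\ge1$, let $\X$ be a compact subset of a smooth $r$-dimensional submanifold $M\subset\R^L$, and put $n=k(3r+2)$. There is a smooth map $\f$ from a neighborhood of $\X$ in $M$ to $\R^n$ which is injective and has injective differential on $\X$, and which has the following property. For every $S\subset\X$ with $1\le|S|\le k$ there are $\bla\in\R^n$ and $c\in\R$ such that
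\begin{equation}\label{exposed}
\bla\cdot\f(x)=c\quad(x\in S),\qquad\qquad \bla\cdot\f(x)\le c-\dist(x,S)^2\quad(x\in\X).
\end{equation}
\end{theorem}

By Whitney's embedding theorem, this applies to every compact smooth manifold. Taking the interior of a cube, it also applies to $\R^r$.

\begin{corollary}[The problem of Perles]\label{C:perles}
Every compact smooth $r$-manifold, as well as $\R^r$, has a smooth $k$-neighborly embedding in $\R^{k(3r+2)}$. Hence, for all $k,r\ge1$,
\[
k(r+1)\le d(k,r)\le k(3r+2).
\]
\end{corollary}

The two bounds differ by a factor smaller than three. The upper bound is below the bound $2k(k-1)r$ of \cite{KW} for all $k\ge4$, and for $k=3$ when $r\ge3$.

\begin{remark}
Theorem \ref{T:smooth} also yields a rate of KA. If $\pi$ has support $S$, integrating \eqref{exposed} against the posterior gives
\[
\int\dist(x,S)^2\,\bP_{\m}(\D x)\le|\bla|\,|\m-\bmu(\pi)|
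\]
for every prior and every $\m\in\ri K$. Feature estimates with error $O_p(N^{-1/2})$ therefore concentrate the posterior within distance $O_p(N^{-1/4})$ of the true worlds. The constant depends on $S$.
\end{remark}

\section{Discussion}\label{S:disc}

\subsection{Summary}

It was shown in \cite{DGHR} that too few features rule out full knowledge. We have determined how few is too few for continuous features on a compact space. For $k$ true worlds in dimension $r$, the threshold lies between $kr$ and $2k(r+1)$, and the upper value is attained. If $\X$ is infinite-dimensional, no finite number of continuous features is enough, since by Proposition \ref{P:crit} they would embed $\X$ in a Euclidean space.

\subsection{Extensions}

Three questions are left open. First, \eqref{main} is exact for the worst space of each dimension, but we have not found the exact value of $n_k([0,1]^r)$ for $k,r\ge2$. Second, we do not know whether the $kr$ additional features of Theorem \ref{T:smooth} are needed. When $k,r\to\infty$ with $r$ a power of two, our results place $d(k,r)/(kr)$ between $2-o(1)$ and $3+o(1)$. Third, the features \eqref{features} are real-valued. The binary threshold of Example \ref{E:binary} is exact for $k=1$, and we have not determined its analogue for $k\ge2$.

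\appendix
\bigskip
\begin{center}{\Large\bf Supplement: Proofs of results}\end{center}

\section{Proofs of results from Section \ref{S:KA}}

\begin{proof}[Proof of Lemma \ref{L:gibbs}]
If $\bmu(\nu)\in\partial K$, some affine function is nonnegative on $K$, vanishes at $\bmu(\nu)$, and does not vanish on all of $K$. Its composition with $\f$ is continuous, nonnegative and not identically zero, and it has $\nu$-integral zero. So $\nu$ does not have full support.

Let $\m\in\ri K$. Translating $\f$ does not change the Gibbs distributions, so assume $\m=0$, and let $E$ be the linear span of $K$. For every nonzero $\bla\in E$, the function $\bla\cdot\f$ is positive somewhere. By compactness of the unit sphere, there is $c>0$ with
\[
Z_{\bla}\ge\int(\bla\cdot\f)^+\,\D\bP_0\ge c|\bla|,\qquad\bla\in E.
\]
Thus $Z_{\bla}$ attains a minimum on $E$. At the minimum, $\bmu(\bQ_{\bla})$ lies in $E$ and is orthogonal to $E$, so it is zero. Identity \eqref{pyth} holds because $\log(\D\bQ_{\bla}/\D\bP_0)$ is affine in $\f$, and hence has the same integral under $\nu$ as under $\bQ_{\bla}$. If two Gibbs distributions $\bQ,\bQ'$ both have mean $\m$, applying \eqref{pyth} in both directions gives $D(\bQ\|\bQ')+D(\bQ'\|\bQ)=0$. This proves uniqueness.
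\end{proof}

\begin{proof}[Proof of Proposition \ref{P:crit}]
i. Every point of $K$ is the limit of a sequence $\m_N\in\ri K$. Two members of $\cQ_k$ with the same expected features are therefore limits of the same sequence $\bP_{\m_N}$, and they coincide. If $\m=\bmu(\pi)\in\ri K$ for some $\pi\in\cQ_k$, the constant sequence gives $\pi=\bP_{\m}$. Since $\bP_{\m}$ has full support, $|\X|\le k$.

ii. Suppose that $\f$ is $k$-determining and that $\m_N\to\bmu(\pi)$. Every limit point of $\bP_{\m_N}$ has expected features $\bmu(\pi)$, so it equals $\pi$. As $\cQ$ is compact, $\bP_{\m_N}\to\pi$.

Conversely, let $\pi\in\cQ_k$ and $\nu\in\cQ$ satisfy $\bmu(\nu)=\bmu(\pi)$. Choose a prior with $\nu\le C\bP_0$ for some $C\ge1$. The average of $\nu$ and any prior has this property, and on a finite space every prior has it. The measures $\nu_N=(1-1/N)\nu+\bP_0/N$ have full support and satisfy $\nu_N\le C\bP_0$, and $\m_N=\bmu(\nu_N)\to\bmu(\pi)$. By Lemma \ref{L:gibbs},
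\[
D(\nu_N\|\bP_{\m_N})\le D(\nu_N\|\bP_0)\le\log C .
\]
We have $\nu_N\to\nu$, and full KA gives $\bP_{\m_N}\to\pi$. The divergence is jointly lower semicontinuous under weak convergence \cite[Lemma 1.4.3]{DE}, so $D(\nu\|\pi)<\infty$. Hence $\nu\ll\pi$, so that $\nu\in\cQ_k$, and part i gives $\nu=\pi$.

iii. The only probability measure on $K$ whose mean is a given extreme point is the point mass there. This proves sufficiency. Injectivity is clearly necessary. Finally, if $\f(x)$ is not extreme, then it is a convex combination of extreme points of $K$. These lie in $\f(\X\setminus\{x\})$, so $\delta_x$ is not determined by its expected features.
\end{proof}

\section{Proofs of results from Section \ref{S:limits}}

\subsection{Weighted marginals}

Let $g=(g_0,\dots,g_r)$ and $w=(w_0,\dots,w_r)$ be real functions on a set. We call the pair $(g,w)$ \emph{$\ell$-separating} if no nonzero signed measure $\sigma=\sum_{a=1}^sc_a\delta_{x_a}$ on $s\le\ell$ distinct points satisfies
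\begin{equation}\label{marg}
\sum_{a:\ g_i(x_a)=t}c_a\,w_i(x_a)=0\qquad\text{for all }0\le i\le r\text{ and all }t\in\R .
\end{equation}
By Lagrange interpolation, \eqref{marg} is equivalent to
\begin{equation}\label{marg2}
\sum_{a=1}^sc_a\,w_i(x_a)\,g_i(x_a)^j=0\qquad\text{for all }0\le i\le r\text{ and all }j\ge0 .
\end{equation}
All manifolds below are second countable.

\begin{lemma}\label{L:null}
Let $E$ be a finite-dimensional vector space and $B$ a smooth manifold with $\dim B<q$. Let $A_\beta:E\to\R^q$ be surjective linear maps that depend smoothly on $\beta\in B$. Then $\bigcup_\beta\ker A_\beta$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
The map $(\beta,e)\mapsto A_\beta e$ is a submersion, so its zero set is a manifold of dimension $\dim B+\dim E-q<\dim E$. The union in question is the image of this manifold under the smooth projection to $E$.
\end{proof}

\begin{lemma}\label{L:poly}
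Let $Y\subset\R^L$ be a finite union of smooth submanifolds of dimension at most $r$. Let $V$ be a finite-dimensional space of polynomials on $\R^L$ that contains all those of degree at most $\ell-1$. Then almost every $(g,w)\in V^{2(r+1)}$ is $\ell$-separating on $Y$.
\end{lemma}

\begin{proof}
Suppose that \eqref{marg} holds for distinct points $x_1,\dots,x_s\in Y$, where $1\le s\le\ell$. We may assume that all $c_a\ne0$ and that $c_1=1$. Let $\Pi_i$ be the partition of $\{1,\dots,s\}$ according to the value of $g_i(x_a)$. For each $i$ and each block $C\in\Pi_i$ we have
\begin{equation}\label{block}
g_i(x_a)=g_i(x_{\min C})\quad(a\in C,\ a\neq\min C),\qquad\qquad\sum_{a\in C}c_a\,w_i(x_a)=0 .
\end{equation}

There are finitely many choices of $s$, of the partitions, and of a submanifold containing each $x_a$. Fix one such choice. Then $\beta=(x_1,\dots,x_s,c_2,\dots,c_s)$ ranges over a manifold of dimension at most $s(r+1)-1$. For fixed $\beta$, the equations \eqref{block} are linear in $(g,w)$. A block $C$ contributes $|C|$ of them, so there are $s(r+1)$ in all. They are linearly independent, because members of $V$ take arbitrary values at $s$ distinct points, the blocks of each $\Pi_i$ are disjoint, and the $c_a$ are nonzero. Lemma \ref{L:null} completes the proof.
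\end{proof}

\begin{lemma}\label{L:baire}
If $\dim\X\le r$, then for every $\ell\geq 2$ there is an $\ell$-separating pair of continuous functions on $\X$ with all $w_i>0$.
\end{lemma}

\begin{proof}
For $\delta>0$, let $\mathcal B_\delta\subset C(\X)^{2(r+1)}$ be the set of pairs $(g,w)$ for which \eqref{marg2} holds with some $s\le\ell$, some points at mutual distances at least $\delta$, and some unit vector $(c_1,\dots,c_s)$. These points and vectors range over a compact set, so $\mathcal B_\delta$ is closed in the uniform norm. We show that its complement is dense.

Fix $(g,w)$ and $\varepsilon>0$. Choose a cover of $\X$ by nonempty open sets $U_1,\dots,U_L$ of diameter less than $\delta$, such that every $g_i$ and $w_i$ varies by less than $\varepsilon$ on each set, and no point lies in more than $r+1$ sets. Let $\varphi=(\varphi_1,\dots,\varphi_L)$ be a subordinate partition of unity. Then $\varphi$ maps $\X$ into the set $Y\subset\R^L$ of probability vectors with at most $r+1$ nonzero entries, which is a finite union of open simplices of dimension at most $r$. Points at distance at least $\delta$ have different images, since they share no $U_b$.

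Pick $z_b\in U_b$. Each function $u$ among the $g_i,w_i$ is within $\varepsilon$ of $\bar u\circ\varphi$, where $\bar u(y)=\sum_bu(z_b)y_b$. By Lemma \ref{L:poly}, the linear functions $\bar g_i,\bar w_i$ can be approximated within $\varepsilon$ on $Y$ by polynomials $\tilde g_i,\tilde w_i$ that form an $\ell$-separating pair on $Y$. The pair $(\tilde g\circ\varphi,\tilde w\circ\varphi)$ is within $2\varepsilon$ of $(g,w)$, and it lies outside $\mathcal B_\delta$.

By Baire's theorem, the complement of $\bigcup_{N\ge1}\mathcal B_{1/N}$ is dense. It consists of $\ell$-separating pairs, and it meets the nonempty open set where all $w_i>0$.
\end{proof}

\subsection{The upper bound}\label{S:upper}

\begin{proof}[Proof of Theorem \ref{T:main}.i]
Put $\ell=k(r+1)+1$, take $(g,w)$ from Lemma \ref{L:baire}, and let $\f$ consist of the $2k(r+1)$ features \eqref{features}. By Proposition \ref{P:crit}, it suffices to show that $\f$ is $k$-determining. Let $\pi\in\cQ_k$ have support $S$, and let $\nu\in\cQ$ satisfy $\bmu(\nu)=\bmu(\pi)$.

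For each $i$, choose a monic polynomial $p_i$ of degree $k$ with $k$ simple real roots, namely the elements of $g_i(S)$ and $k-|g_i(S)|$ numbers outside $g_i(\X)$. Define
\begin{equation}\label{FW}
F=\sum_{i=0}^rw_i\,p_i(g_i)^2,\qquad W=\{x\in\X:\ g_i(x)\in g_i(S)\text{ for all }i\}.
\end{equation}
Then $F\ge0$ on $\X$, and its zero set is $W\supset S$. Each $p_i^2$ is monic of degree $2k$, so $F/w_0$ is an affine function of $\f$. Hence $\int F/w_0\,\D\nu=\int F/w_0\,\D\pi=0$, and $\nu$ is concentrated on $W$.

For points of $W$, the system \eqref{marg} has at most $\sum_i|g_i(S)|\le\ell-1$ nontrivial equations. If $W$ contained $\ell$ points, the system would have a nonzero solution on them, contrary to the choice of $(g,w)$. Thus $|W|\le\ell-1$.

Consider the signed measure $\sigma=w_0^{-1}(\nu-\pi)$ on $W$. Given $i$ and $t\in g_i(S)$, choose a polynomial $\psi$ of degree at most $k-1$ that equals $1$ at $t$ and $0$ on the rest of $g_i(S)$. Since $w_i\psi(g_i)/w_0$ is affine in $\f$,
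\[
\sum_{x\in W:\ g_i(x)=t}\sigma(\{x\})\,w_i(x)=\int\frac{w_i\,\psi(g_i)}{w_0}\,\D(\nu-\pi)=0 .
\]
For $t\notin g_i(S)$ the sum is empty. So $\sigma$ satisfies \eqref{marg}. It follows that $\sigma=0$, that is, $\nu=\pi$.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{T:main}.ii]
Put $q=k(r+1)$. Arrange the coordinates of $\R^{3q}$ in $q$ rows of length three, and divide the rows into $k$ groups of $r+1$ rows. Let $E\subset\R^{3q}$ be the subspace on which every row sums to zero, so that $\dim E=2q$.

For $z\in E$, subtract from each row its median, and let $a(z)$ be the entrywise positive part of the result. Then $a(-z)$ is the negative part, so
\begin{equation}\label{odd}
a(z)\ne a(-z)\qquad\text{for }z\ne0 .
\end{equation}
Each row of $a(z)$ has at most one nonzero entry. Write $a(z)=\sum_{l=1}^ka_l(z)$, where $a_l(z)$ is supported on the $l$th group of rows. Each $a_l(z)$ has at most $r+1$ nonzero entries, so
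\[
\nu_z=\sum_{l:\ a_l(z)\neq0}\|a_l(z)\|_1\;\delta_{a_l(z)/\|a_l(z)\|_1}
\]
is a nonnegative measure on $\X$ with at most $k$ atoms. It depends weakly continuously on $z$, and $\int x\,\nu_z(\D x)=a(z)$.

Translate $\f$ so that $0\in\ri K$, and let $\gamma(y)=\inf\{t>0:y\in tK\}$ be the gauge of $K$ on its linear span. This function is positively homogeneous and equals $1$ on $\partial K$. Since $|\X|>k$, Proposition \ref{P:crit}.i gives
\begin{equation}\label{gauge}
\gamma\Bigl(\int\f\,\D\nu_z\Bigr)=\nu_z(\X).
\end{equation}

Suppose that $n\le2q-1$. By the Borsuk--Ulam theorem, some unit vector $z\in E$ satisfies $\int\f\,\D\nu_z=\int\f\,\D\nu_{-z}$. By \eqref{gauge}, the measures $\nu_z$ and $\nu_{-z}$ have the same mass, and by \eqref{odd} this mass is not zero. After normalization they are members of $\cQ_k$ with the same expected features. Proposition \ref{P:crit}.i now gives $\nu_z=\nu_{-z}$. Hence $a(z)=a(-z)$, which contradicts \eqref{odd}.
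\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}.iii]
Since $r\geq 1$, the space $\X$ is infinite. Let $X_1,\dots,X_k$ be disjoint nonempty compact subsets of $\X$, and let $\Delta$ be the $(k-1)$-simplex of probability vectors $t\in\R^k$ with all $t_a\ge1/(2k)$. By Proposition \ref{P:crit}.i, the map $(x_1,\dots,x_k,t)\mapsto\sum_at_a\f(x_a)$ embeds $X_1\times\dots\times X_k\times\Delta$ in $\partial K$. Therefore
\begin{equation}\label{prod}
\dim(X_1\times\dots\times X_k\times\Delta)\le n-1 .
\end{equation}
If $\X$ contains an $r$-cube, we take the $X_a$ to be disjoint $r$-cubes and obtain $n\ge k(r+1)$.

In general, covering dimension is not additive under products, so we use the cohomological dimension $\dim_\F$ over a field $\F$. We need the following classical facts about compact metric spaces, numbered as in \cite{Dra}.
\begin{enumerate}[label=(\alph*),nosep]
\item $\dim_\F X\le\dim X$, with equality for polyhedra (Example 1.3).
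\item If $\dim X<\infty$, then $\dim_\F X\ge\dim X-1$ for some field $\F$ (Theorem 1.4 and Lemma 2.9).
\item If $X$ is a countable union of compact sets $Y_j$, then $\dim_\F X=\sup_j\dim_\F Y_j$ (Theorem 1.5).
\item $\dim_\F(X\times Y)=\dim_\F X+\dim_\F Y$ (Proposition 3.3).
\end{enumerate}
Choose $\F$ for $\X$ as in (b). We claim that the $X_a$ can be chosen with $\dim_\F X_a\ge r-1$. For $r=1$, take singletons. For $r\ge2$, let $T$ be the set of points around which every closed ball of positive radius has $\dim_\F\ge r-1$. Countably many closed balls with $\dim_\F\le r-2$ cover $\X\setminus T$. If $T$ were finite, (c) would give $\dim_\F\X\le r-2$. So $T$ is infinite, and we take disjoint closed balls around $k$ of its points. Now (a), (d) and \eqref{prod} give $k(r-1)+k-1\le n-1$, that is, $n\ge kr$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:cube}]
The upper bound is Theorem \ref{T:main}.i. Chisholm's theorem \cite{Chi} states the following: if $r$ is a power of two and a continuous map $\R^r\to\R^L$ sends any $\ell$ distinct points to linearly independent vectors, then $L\ge r(\ell-\alpha(\ell))+\alpha(\ell)$.

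Let $\f:[0,1]^r\to\R^n$ be $k$-determining. Suppose that $\sum_ac_a(1,\f(x_a))=0$ is a nontrivial relation among $2k+1$ distinct points. The normalized positive and negative parts of $\sum_ac_a\delta_{x_a}$ are different probability measures with the same expected features, and one of them has at most $k$ atoms. This is impossible. So Chisholm's theorem applies to $(1,\f)$ on the open cube, with $\ell=2k+1$ and $\alpha(\ell)=\alpha(k)+1$. It gives $n+1\ge r(2k-\alpha(k))+\alpha(k)+1$, which is the lower bound. The limit follows from $\alpha(k)\le1+\log_2k$.
\end{proof}

\section{Proofs of results from Section \ref{S:smooth}}

Put $\ell=k(r+1)+1$, and let $V$ be the space of polynomials on $\R^L$ of degree at most $3\ell-1$. Fix a countable atlas of $M$. Gradients and Hessians at a point of $M$ are computed in one of the charts that contain it. Members of $V$ realize arbitrary values, gradients and Hessians at any $s\le\ell$ distinct points of $M$. Indeed, to prescribe these data at $x_a$ and make them zero at the other points, multiply a suitable quadratic polynomial by $\prod_{b\ne a}l_b^3$, where $l_b$ is affine and $l_b(x_b)=0\ne l_b(x_a)$.

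We consider triples $(g,w,h)\in V^{r+1}\times V^{r+1}\times V^{kr}$. An \emph{obstruction} for such a triple consists of distinct points $x_1,\dots,x_s\in M$, with $1\le s\le\ell$, and nonzero functionals
\begin{equation}\label{sigma}
\sigma_a(u)=c_au(x_a)+v_a\cdot\nabla u(x_a)+\sum_{b=1}^{j_a}\epsilon_{ab}\,\xi_{ab}^{T}\,\nabla^2u(x_a)\,\xi_{ab},\qquad a=1,\dots,s.
\end{equation}
Here $\epsilon_{ab}=\pm1$, the vectors $\xi_{a1},\dots,\xi_{aj_a}\in\R^r$ are linearly independent, and $v_a=0$ and $j_a=0$ for $a>k$. We require that
\begin{enumerate}[label=\textbf{O\arabic*},nosep]
\item\label{O1} $\xi_{ab}\cdot\nabla g_i(x_a)=0$ for all $i,a,b$;
\item\label{O2} $\sum_{a:\,g_i(x_a)=t}\sigma_a(w_i)=0$ for all $i$ and $t$;
\item\label{O3} $\sum_a\sigma_a(h_e)=0$ for $e=1,\dots,kr$.
\end{enumerate}

\begin{lemma}\label{L:jets}
Almost every triple $(g,w,h)$ has no obstruction.
\end{lemma}

\begin{proof}
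Fix $s$, the charts, the numbers $j_a$, the signs $\epsilon_{ab}$, and the partitions $\Pi_i$ of $\{1,\dots,s\}$ by the values $g_i(x_a)$. There are countably many choices. Put $J=\sum_aj_a$. Multiplying all $\sigma_a$ by $\tau>0$ replaces $(c,v,\xi)$ by $(\tau c,\tau v,\sqrt\tau\,\xi)$, so we may assume that $(c,v,\xi)$ is a unit vector. The requirements that the points be distinct, the $\sigma_a$ nonzero and the $\xi_{ab}$ independent are open. Hence $\beta=(x,c,v,\xi)$ ranges over a manifold of dimension at most
\[
sr+s+kr+Jr-1 .
\]

For fixed $\beta$, an obstruction imposes the following linear equations on the triple. Each $g_i$ satisfies $s-|\Pi_i|$ equations that make it constant on the blocks of $\Pi_i$, and $J$ equations from \ref{O1}. Each $w_i$ satisfies $|\Pi_i|$ equations from \ref{O2}. Each $h_e$ satisfies one equation from \ref{O3}. These equations are independent, because of the interpolation property of $V$, the independence of $\xi_{a1},\dots,\xi_{aj_a}$, and the fact that every $\sigma_a$ is nonzero. Their number is $(s+J)(r+1)+kr$, which exceeds the dimension above. Apply Lemma \ref{L:null}.
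\end{proof}

\begin{proof}[Proof of Theorem \ref{T:smooth}]
The triples with all $w_i>0$ on $\X$ form a nonempty open set. By Lemmas \ref{L:poly} and \ref{L:jets}, it contains a triple that has no obstruction and for which $(g,w)$ is $\ell$-separating on $M$. Let $\f$ consist of the features \eqref{features} and the functions $h_1/w_0,\dots,h_{kr}/w_0$. There are $k(3r+2)$ of them, and they are smooth where $w_0>0$. Let $H$ be the linear span of the $h_e$ and of the $w_ig_i^j$ with $j\le2k-1$. Then $u/w_0$ is affine in $\f$ for every $u\in H$.

Fix $S$, and define $p_i$, $F$ and $W$ as in \eqref{FW}. As shown in Section \ref{S:upper}, $F/w_0$ is affine in $\f$ and $|W|\le\ell-1$. For $x\in S$, let
\[
N_x=\{\xi\in\R^r:\ \xi\cdot\nabla g_i(x)=0\text{ for all }i\}.
\]

\emph{Step 1: Interpolation.} We claim that members of $H$ realize, simultaneously, arbitrary values on $W$, arbitrary gradients on $S$, and arbitrary restrictions of the Hessian to $N_x$ for $x\in S$.

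Otherwise some nonzero linear functional of these data vanishes on $H$. By diagonalization, every linear functional on the quadratic forms on $N_x$ can be written as $Q\mapsto\sum_b\epsilon_bQ(\xi_b)$, with signs $\epsilon_b$ and linearly independent $\xi_b\in N_x$. Split our functional into its contributions from the points of $W$, discard those that are zero, and list the points of $S$ first. It then takes the form $\sum_a\sigma_a$ with $\sigma_a$ as in \eqref{sigma}, and \ref{O1} and \ref{O3} hold.

To verify \ref{O2}, fix $i$ and $t\in g_i(S)$; for other $t$ the sum is empty. Hermite interpolation gives a polynomial $\psi$ of degree at most $2k-1$ that equals $1$ at $t$, equals $0$ on the rest of $g_i(S)$, and has zero derivative on $g_i(S)$. With $t_a=g_i(x_a)\in g_i(S)$ we have
\[
w_i\,\psi(g_i)=\psi(t_a)\,w_i+(g_i-t_a)^2\rho_a
\]
for a smooth function $\rho_a$. At $x_a$ the last term has zero value and zero gradient. Its Hessian there is $2\rho_a\nabla g_i\nabla g_i^T$, which vanishes on each $\xi_{ab}$ by \ref{O1}. Since $w_i\psi(g_i)\in H$, it follows that
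\[
0=\sum_a\sigma_a\bigl(w_i\psi(g_i)\bigr)=\sum_a\psi(t_a)\,\sigma_a(w_i)=\sum_{a:\ t_a=t}\sigma_a(w_i).
\]
We have found an obstruction, contrary to the choice of the triple. This proves the claim.

\emph{Step 2: The supporting function.} By Step 1 there is $u\in H$ such that $u=1$ on $W\setminus S$ and, at each $x\in S$, we have $u(x)=0$, $\nabla u(x)=0$, and $\nabla^2u(x)$ is positive definite on $N_x$. At $x\in S$, the function $F$ and its gradient vanish, and
\[
\nabla^2F(x)=2\sum_{i=0}^rw_i(x)\,p_i'(g_i(x))^2\,\nabla g_i(x)\nabla g_i(x)^T .
\]
The roots of $p_i$ are simple, so this matrix is positive semidefinite with kernel $N_x$. By compactness of the unit sphere, there is $A_0>0$ such that $A_0F+u$ has a positive definite Hessian at every point of $S$. Taylor's theorem gives an open neighborhood $U$ of $S$ and $\eta>0$ such that $A_0F+u\ge\eta\dist(\cdot,S)^2$ on $U$. As $F\ge0$ on $\X$, the same bound holds for $AF+u$ on $U\cap\X$ whenever $A\ge A_0$.

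On the compact set $\X\setminus U$ we have $F\ge0$, and $u=1$ wherever $F=0$. So $AF+u>0$ on this set when $A$ is large. For such an $A$, the function $(AF+u)/w_0$ is affine in $\f$, vanishes on $S$, and is at least $\eta'\dist(\cdot,S)^2$ on $\X$ for some $\eta'>0$. Dividing it by $\eta'$ and writing the result as $c-\bla\cdot\f$ gives \eqref{exposed}.

\emph{Step 3: Embedding.} Take $S=\{x\}$. By \eqref{exposed}, $\f(y)\ne\f(x)$ for all other $y\in\X$. By Step 1, there are functions $u\in H$ with $u(x)=0$ and any prescribed gradient at $x$. The functions $u/w_0$ are affine in $\f$ and also have arbitrary gradients at $x$. Hence the differential of $\f$ at $x$ is injective.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:perles}]
The embeddings and the upper bound are given by Theorem \ref{T:smooth}. For completeness we derive the known lower bound. Let $\f$ be a $k$-neighborly embedding of an $r$-manifold. Every set of $k$ points is the zero set of a nonnegative function that is affine in $\f$. The same holds for every smaller set, by adding the functions of two $k$-sets whose intersection it is.

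Suppose that $\pi\in\cQ_k$ has support $S$ and that $\bmu(\nu)=\bmu(\pi)$. The function belonging to $S$ shows that $\nu$ is concentrated on $S$. For $x\in S$, the function belonging to $S\setminus\{x\}$ then shows that $\nu(\{x\})=\pi(\{x\})$. Thus $\f$ is $k$-determining on any $r$-cube in the manifold, and Theorem \ref{T:main}.iii gives $d(k,r)\ge n_k([0,1]^r)\ge k(r+1)$.
\end{proof}

\end{document}
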